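# Variance Reduced Training When the Strata Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasting datasets often consist of groups of examples with similar gradients, and an optimizer that is given these groups can train faster. In this paper we determine what can be achieved when good strata exist but nobody knows them. Consider $n$ non-convex $L$-smooth losses whose average has initial gap $\Delta$. Suppose that some unknown partition into $B\ge2$ strata has within-stratum gradient variance at most $\sigma^2$. We prove that the optimal number of gradient evaluations for finding an $\epsilon$-stationary point is, up to logarithmic factors,

$$n+\sqrt m\,T+\min\{nB,\ (nT)^{2/3}\},\qquad T=\frac{L\Delta}{\epsilon^2},\quad m=\min\Big\{n,\ B+\frac{\sigma^2}{\epsilon^2}\Big\}.$$

The lower bound holds for all randomized optimizers. The upper bound is attained by one algorithm that knows neither the partition nor $B$ nor $\sigma$. It therefore competes with the best stratification of every dataset, and can be polynomially faster than the unstructured optimum $n+\sqrt n\,T$. We also obtain matching bounds when the strata change across the parameter space. Finally, we show that hidden strata separate individual smoothness from mean-squared smoothness.

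## 1 Introduction

A global forecasting model is trained on windows cut from many series and many seasons. Their gradients can differ widely, which slows stochastic optimization. Lu et al. (2021) observed that much of this variation is repetitive. They group the windows by timestamp, and their optimizer SCott uses a stratified gradient estimate as a control variate. Its guarantee involves only the variance inside the groups.

That guarantee starts from a good partition supplied by the user. However, the quality of a partition depends on the gradients at parameters that training has not yet reached. Calendar features can miss the relevant regimes. Clustering the gradients at initialization can fail too, because two examples may agree early in training and separate later. The right partition may even change as the model improves. This raises the question of whether the mere *existence* of good strata makes training faster, and what it costs not to know them.

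We answer both parts up to logarithmic factors. The optimizer never has to identify the strata. It only has to predict gradient increments from a few representatives, and to pay for a full pass when the prediction fails. Smoothness of each loss forces a failure over a short distance to involve many examples, and a hidden partition permits only a few such failures.

The paper makes four contributions.

1. We prove a lower bound for all randomized optimizers. It contains a term $\min\{nB,(nT)^{2/3}\}$ caused by the hidden labels, even when the losses inside each stratum are identical.
2. We give an optimizer, Scout, that matches the lower bound with no information about the strata.
3. We extend both bounds to strata that are valid only locally in the parameter space.
4. We show that the rate is unattainable under mean-squared smoothness. Without strata, the two smoothness conditions have the same complexity.

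**Notations.** We write $[n]=\{1,\dots,n\}$. Norms are Euclidean for vectors and spectral for matrices, and $\log$ is the natural logarithm. The letters $c,C$, with or without subscripts, denote positive numerical constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(nT)$.

## 2 Related Work

**Variance Reduction for Finite Sums.** SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) use $O(n+\sqrt n\,T)$ gradients. Peng et al. (2026) prove that this is optimal even when every loss is $L$-smooth, so any improvement needs more structure. Our outer loop uses the normalized steps of SPIDER and nested reference points as in Zhou et al. (2018).

Our lower bound uses the radial map of Carmon et al. (2020). Like the construction of Peng et al., it is a gated chain of hidden directions, each spread weakly over many examples, and it is analyzed stage by stage. The new ingredients are an encoding of the directions in the sizes of a few small strata, and a clock coordinate that keeps these strata local.

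**Optimization with Given Strata.** Zhao and Zhang (2014) stratify mini-batches. Hofmann et al. (2015) and Allen-Zhu et al. (2016) exploit neighborhoods or clusters of the raw data in convex problems. Lu et al. (2021), Tyurin et al. (2022) and Sokolov et al. (2026) give non-convex guarantees in terms of variation within groups. In these guarantees the grouping is available to the optimizer.

**Learning the Structure during Training.** Faghri et al. (2020) and Liu et al. (2020) rebuild strata as training proceeds, and Borsos et al. (2018) learn importance weights online. Closest in spirit is Dorn (2026), who considers gradient predictions that are exact outside $k$ unknown components and determines the cost of not knowing those components. In our problem no predictions are supplied, every label is hidden, and gradients within a stratum are only close in mean square. We know of no earlier matching bounds for this problem.

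Our learning rules use two standard tools. The first is Hedge (Freund and Schapire, 1997), with one weight per pair of rows as in Goldman and Warmuth (1995). The second is the log-determinant potential of online learning (Hazan et al., 2007).

## 3 Preliminaries

**Problem Statement.** Index the training windows by $i\in[n]$, let $f_i:\mathbb R^d\to\mathbb R$ be their losses, and put

$$f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta).$$

A point $\theta$ is $\epsilon$-stationary if $\|\nabla f(\theta)\|\le\epsilon$. The dimension $d$ is arbitrary.

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

For an array of vectors $h=(h_1,\dots,h_n)$ and a partition $\mathcal P$ of $[n]$, define the within-stratum variance

$$V_{\mathcal P}(h)=\frac1n\sum_{\mathcal D\in\mathcal P}\sum_{i\in\mathcal D}\|h_i-\bar h_{\mathcal D}\|^2,$$

where $\bar h_{\mathcal D}$ is the mean over $\mathcal D$.

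**Assumption 2.** For every closed ball of radius $\rho\in(0,\infty]$ there is a partition $\mathcal P$ into at most $B$ strata such that $V_{\mathcal P}(\nabla f_1(\theta),\dots,\nabla f_n(\theta))\le\sigma^2$ throughout the ball.

When $\rho=\infty$, one partition works everywhere. The assumptions of Lu et al. imply this case, with $\sigma^2$ the weighted average of their stratum variances. The sizes of the strata and the differences between them are unrestricted.

**Optimizers.** One oracle call at $(i,\theta)$ returns $f_i(\theta)$ and $\nabla f_i(\theta)$. An optimizer may choose its calls and its output by any randomized rule based on earlier answers. It is not given the partitions.

Our bounds involve

$$T=\frac{L\Delta}{\epsilon^2},\qquad m=\min\Big\{n,\ B+\frac{\sigma^2}{\epsilon^2}\Big\},\qquad S=1+\frac{\Delta}{\epsilon\rho}.$$

Normalized gradient descent takes $O(T)$ steps along a path of length $O(\Delta/\epsilon)$. Thus $S$ measures how many partitions are needed along the way. The rate we establish is

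$$\mathcal Q=n+\sqrt m\,T+\min\big\{nBS,\ S^{1/3}(nT)^{2/3},\ \sqrt n\,T\big\}.\tag{1}$$

## 4 Motivation

We first show that hidden strata have a cost that no optimizer can avoid.

**Motivating example: strata that appear late.** The following calculation is heuristic. Divide training into $K$ phases. In each phase, a new fraction of order $1/K$ of the examples separates from the others and splits into a few strata. Let the next descent direction be determined by the random fluctuations in the sizes of these strata. Finding it then requires inspecting a constant fraction of the dataset again.

For these fluctuations to give an average gradient of size $\epsilon$, the affected examples need gradients of size $\epsilon\sqrt{nK}$. By smoothness, such gradients take $\sqrt{nK}$ steps of length $\epsilon/L$ to develop. Hence we can afford $K\sqrt{nK}\approx T$, which gives a total cost of $nK\approx(nT)^{2/3}$.

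**Theorem 1.** *Let $T\ge C$, $2\le B\le n$ and $\sigma\ge0$. Suppose that $\rho=\infty$ or $B\ge C\log(nT)$. If an optimizer makes at most $Q$ calls and returns an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2, then*

$$Q\ge \frac{c\,\mathcal Q}{\log(nT)}.$$

The optimizer in Theorem 1 may know $B$, $\sigma$ and $\rho$. In particular, no preprocessing by a few passes can remove the third term of (1).

The restriction $K\sqrt{nK}\lesssim T$ came from the smoothness of each loss. A weaker smoothness condition allows more phases.

**Proposition 1.** *Replace the Lipschitz condition in Assumption 1 by*

$$\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f_i(\theta')\|^2\le L^2\|\theta-\theta'\|^2 .$$

*If $T\ge C$ and $C\log(nT)\le B\le n$, then $Q\ge c\min\{nBS/\log(nT),\sqrt n\,T\}$, even for $\sigma=0$.*

## 5 Training with Learned Strata

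The basic task is to estimate the mean of an array $h$ with $\|h_i\|\le1$ while reading few of its rows. In the optimizer, $h$ will be a rescaled gradient increment. Write $H$ for the $n\times d$ matrix with rows $h_i$. Fix a sample size $M$, a tolerance $w>0$ and a positive integer $\Lambda$.

### 5.1 Learning from Failed Predictions

We maintain two $n\times n$ matrices, initially $D=0$ and $G=I$. To predict $h$, draw independent uniform representatives $R_1,\dots,R_M\in[n]$, read their rows, and apply one of two rules.

**Rule 1 (random strata).** Each $i$ chooses $l\in[M]$ with probability proportional to $\exp(-D_{i,R_l})$ and sets $\hat h_i=h_{R_l}$.

**Rule 2 (linear smoothing).** Put $\Gamma=I-G^{-1}$. Let $\hat h_i$ be the projection of $\frac nM\sum_l\Gamma_{i,R_l}h_{R_l}$ onto the unit ball.

The *risk* of a rule is $\mathbb E\frac1n\sum_i\|h_i-\hat h_i\|^2$, with $D$, $G$ and $h$ held fixed. It is at most $4$. A *refit* reads all of $h$ and updates

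$$D_{ij}\leftarrow D_{ij}+\tfrac14\|h_i-h_j\|^2,\qquad G\leftarrow G+\frac{8}{wn}HH^\top.\tag{2}$$

**Lemma 1.** *Starting from $(D,G)=(0,I)$, refit on arrays $h^1,\dots,h^J$ with rows in the unit ball. Suppose that:*

- *some partition $\mathcal P$ into at most $B$ strata has $V_{\mathcal P}(h^k)\le w/32$ for all $k$;*
- *just before each refit, both rules have risk greater than $w/2$ on that array;*
- *$\Lambda\ge\max\{\log M,\log(1+8J/w)\}$ and $M\ge32B\Lambda/w$.*

*Then $J\le\min\{32\Lambda/w,\ 2B\Lambda\}$.*

The first bound does not depend on $B$, and it produces the exponent $2/3$. The lemma holds for every sequence of arrays, so it also applies when the arrays depend on earlier samples.

### 5.2 Sampling with a Tested Control Variate

We use the prediction as a control variate, after testing it on an independent sample.

> **Algorithm 1: Estimate$(h;M,w)$, with state $(D,G)$**
>
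> 1. Run up to $\Lambda$ trials with each rule, using fresh randomness. In each trial:
>    - Form $\hat h$.
>    - Average $\|h_i-\hat h_i\|^2$ over $M$ independent uniform indices.
>    - If this average is at most $w$, draw $M$ further independent uniform indices $I_l$ and **return** $\frac1n\sum_i\hat h_i+\frac1M\sum_l(h_{I_l}-\hat h_{I_l})$.
> 2. If no trial returned, refit by (2) and **return** the exact mean of $h$.

**Lemma 2.** *Let $M\alpha\ge16\Lambda$ and $w=M\alpha^2/(16\Lambda)$. For any state and any array with rows in the unit ball, the following holds with probability at least $1-6\cdot2^{-\Lambda}$. Algorithm 1 has error at most $\alpha$, and it refits only if both risks exceed $w/2$.*

Lemma 2 does not use Assumption 2. The absence of good strata affects only the cost.

### 5.3 Scout: Balancing Samples and Refits

Set

$$\bar T=\lceil11T\rceil,\qquad \Lambda=\lceil\log_2(100nT/\delta)\rceil,$$

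where $\delta$ is the failure probability. Scout estimates gradient increments over $s=1,2,4,\dots$ steps and keeps a separate state for each level $s$. An integer $b$ sets the sampling budget per step. A power of two $\tau$ sets the length of an *epoch*, after which the states are discarded.

> **Algorithm 2: Scout$(b,\tau)$**
>
> Set $\theta_0=0$. For $t=0,\dots,\bar T-1$:
>
> 1. If $\tau$ divides $t$, reset all states and compute $g_t=\nabla f(\theta_t)$.
> 2. Otherwise let $s$ be the largest power of two dividing $t$. If $bs\ge n$, compute $g_t=\nabla f(\theta_t)$. If $bs<n$, use the state of level $s$ to compute
> $$g_t=g_{t-s}+\frac{s\epsilon}{4}\,\mathrm{Estimate}\Big(h;\ bs,\ \frac{b}{16\Lambda^3s}\Big),\qquad h_i=\frac{\nabla f_i(\theta_t)-\nabla f_i(\theta_{t-s})}{s\epsilon/4}.$$
> 3. If $\|g_t\|\le3\epsilon/4$, propose $\theta_t$ and stop. Otherwise set $\theta_{t+1}=\theta_t-\dfrac{\epsilon}{4L}\dfrac{g_t}{\|g_t\|}$.

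The step length ensures $\|h_i\|\le1$. Reading a row costs two oracle calls.

The complete optimizer, **Scout**, runs one copy of Algorithm 2 for each pair of powers of two with $1\le b<2n$ and $1\le\tau\le T$. The copies take turns, one oracle call at a time. A copy that proposes a point checks it with a full gradient. Scout returns the first point found to be $\epsilon$-stationary.

## 6 Convergence Analysis

**Theorem 2.** *Let Assumption 1 hold, with $T\ge1$ and $\delta\in(0,1)$. For every triple $(B,\sigma,\rho)$ satisfying Assumption 2, with probability at least $1-\delta$, Scout returns an $\epsilon$-stationary point after $O(\Lambda^7\mathcal Q)$ oracle calls.*

Scout does not use the triple, so we may apply the theorem with the most favorable one for the instance. Together with Theorem 1, this settles the complexity up to logarithmic factors.

**Corollary 1.** *Under the conditions of Theorem 1, the minimax number of oracle calls is $\tilde\Theta(\mathcal Q)$. For one fixed hidden partition it is*

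$$\tilde\Theta\big(n+\sqrt m\,T+\min\{nB,(nT)^{2/3}\}\big).$$

The second statement uses $S=1$ and $(nT)^{2/3}\le n+\sqrt n\,T$.

**Table 1.** Oracle complexity for individually smooth losses.

| Result | Strata | Calls |
|---|---|---|
| SPIDER, PAGE; Peng et al. (2026) | None assumed | $\Theta(n+\sqrt n\,T)$ |
| SCott (Lu et al., 2021) | Given, equal sizes, $\sigma^2=O(B\epsilon^2)$ | $O(m^{2/3}T)$ |
| This paper | Hidden, fixed | $\tilde\Theta(n+\sqrt m\,T+\min\{nB,(nT)^{2/3}\})$ |
| This paper | Hidden, local | $\tilde\Theta(\mathcal Q)$ |

**Remark 1: When Hidden Strata Help.** Equation (1) gives

$$\frac{\mathcal Q}{\sqrt n\,T}\le\frac{\sqrt n}{T}+\sqrt{\frac mn}+\Big(\frac{S\sqrt n}{T}\Big)^{1/3}.$$

Up to logarithms, Scout beats the unstructured optimum whenever $m\ll n$ and a partition remains valid for $T/S\gg\sqrt n$ steps. For example, optimizing to accuracy $\epsilon\asymp n^{-1/2}$ with $L\Delta\asymp1$ gives $T\asymp n$. If $S=1$ and $m\le n^{2/3}$, the cost falls from $n^{3/2}$ to $\tilde O(n^{4/3})$, that is, from $\epsilon^{-3}$ to $\tilde O(\epsilon^{-8/3})$.

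**Remark 2: When Labels Are Unnecessary.** The instances that force the term $\sqrt m\,T$ have a fixed partition, which may be revealed to the optimizer. For $T\ge C\sqrt m$, that term is therefore necessary, up to a logarithm, even with known strata. If $S=1$ and $T\ge C\min\{nB/\sqrt m,\ n^2/m^{3/2}\}$, then $\mathcal Q=O(\sqrt m\,T)$. In this range, knowing the partition improves the minimax cost by at most logarithmic factors.

**Remark 3: The Two Smoothness Conditions Differ.** Take $T=n$, $B=\lceil\sqrt n\rceil$, $\sigma=0$ and $S=1$. The complexity is $\tilde\Theta(n^{4/3})$ under individual smoothness. By Proposition 1, it is $\tilde\Omega(n^{3/2})$ under mean-squared smoothness.

**Remark 4: Unknown Seasonality.** Suppose window $i$ has an unobserved phase $\omega_i\in[0,1]^k$. Suppose also that at every $\theta$, the gradients are within root-mean-square distance $\sigma_0$ of an $L_\omega$-Lipschitz function of the phase. Cutting the cube into $r^k$ cells gives $B=r^k$ and $\sigma\le\sigma_0+L_\omega\sqrt k/r$. Optimizing $r$ shows that Theorem 2 applies with

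$$m=O_k\big(1+\sigma_0^2/\epsilon^2+(L_\omega/\epsilon)^{2k/(k+2)}\big).$$

The optimizer needs neither the phases nor the periods that generate them.

## 7 Conclusions

The existence of good strata is enough to speed up non-convex training, and (1) gives the optimal speedup up to logarithmic factors. Our results concern oracle calls in unrestricted dimension. Scout uses polynomially many arithmetic operations, but it stores $n\times n$ matrices. We have not optimized its logarithmic factors or tested it empirically. Two questions remain open: whether near-linear memory suffices, and what the rate is for finite $\rho$ when $B<C\log(nT)$.

---

# Supplementary Materials

## A Proofs of Theorem 1 and Proposition 1

### A.1 Construction

**The random table.** Fix positive integers $N,W,K,q$ with $N\ge2qW$. Let $p$ be the largest multiple of $q$ not exceeding $N/(2W)$, so that $p\ge N/(4W)$.

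For $j=1,\dots,K$ in turn, draw an injection $\iota_j:[p]\to[N]$ uniformly among those that avoid the images of the preceding $W-1$ injections. Independently, draw i.i.d. uniform signs $\xi_{jl}$. Let $e_{(l)}\in\mathbb R^q$ be the basis vector whose index is congruent to $l$ modulo $q$. Set

$$z_{ij}=\begin{cases}Np^{-1/2}\,\xi_{jl}\,e_{(l)}&\text{if }i=\iota_j(l),\\0&\text{if }i\notin\iota_j([p]),\end{cases}\qquad u_j=\frac1N\sum_iz_{ij}=p^{-1/2}\sum_l\xi_{jl}\,e_{(l)}.$$

Then

$$\|z_{ij}\|\le2\sqrt{NW},\qquad\frac1N\sum_i\|z_{ij}\|^2=N.\tag{3}$$

Call the table *good* if $1/2\le\|u_j\|\le2$ for all $j$.

**The gates.** Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $a=1/40$, $\psi(y)=\Psi(y/a-1)$ and $\chi(y)=\Psi(y/a-2)$.

The variable $x$ consists of a clock $x_0\in\mathbb R$ and blocks $x_1,\dots,x_K\in\mathbb R^q$. For $j\in[K]$ define

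$$\phi(v)=\frac{v}{\sqrt{1+\|v\|^2}},\qquad y_j=\langle u_j,\phi(x_j)\rangle,\qquad U_j=\psi(y_{j-1})+\psi(y_j)+\psi(y_{j+1}),$$

with the conventions $y_0=1$ and $y_{K+1}=0$.

**The clock.** Define

$$\pi_0(t)=1-\Psi(t),\qquad\pi_j(t)=\Psi(t-j+1)-\Psi(t-j)\quad(j\in[K]),\qquad\pi_{K+1}(t)=\Psi(t-K).$$

These functions are nonnegative and sum to one. At any $t$, the nonzero ones have a single index or two consecutive indices. Let $\Pi_j(t)=\int_0^t\pi_j$. Then $\Pi_0\le1$, $\Pi_{K+1}\ge0$, and $0\le\Pi_j\le1$ for $j\in[K]$.

For $j\in[K]$ let $\beta_j(t)=\Psi(t-j+2)\Psi(j+2-t)$. This function equals one wherever $\pi_j>0$. It vanishes with all its derivatives unless $|t-j|<2$. We call block $j$ *active* when $|x_0-j|<2$. At most four blocks are active at any point.

**The losses.** With $A=1+48\|\Psi'\|_\infty$, define

$$F_i(x)=A\sum_{j=0}^{K+1}\big(1-2\chi(y_j)\big)\Pi_j(x_0)+\sum_{j=1}^K\Big[\tfrac12\|x_j\|^2-\beta_j(x_0)\,U_j\,\big(2+\langle z_{ij},\phi(x_j)\rangle\big)\Big].\tag{4}$$

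The average $F=\frac1N\sum_iF_i$ has the same form, with $y_j$ in place of $\langle z_{ij},\phi(x_j)\rangle$.

### A.2 Main Proof

We use Lemmas 3 and 4 of Section A.3 and their constants $C_0,C_1,\gamma$. Set $q=\lceil C_1\log(nT)\rceil$ and $c_0=(16C_0)^{-2}$.

**Scaling.** Let $N\le n$ and $\lambda=\Delta/(16C_0\epsilon K)$. Form a dataset with $\lfloor n/N\rfloor$ copies of each loss $16\epsilon\lambda F_i(\theta/\lambda)$, and fill the remaining positions with the zero loss. The copies occupy at least half the dataset.

For a good table, Lemma 3 shows that the gap is at most $\Delta$, and that every loss is $L$-smooth provided

$$K\sqrt{NW}\le c_0T.\tag{5}$$

Also $\|\nabla f(\theta)\|\ge8\epsilon\|\nabla F(\theta/\lambda)\|$, which exceeds $\epsilon$ when $y_K<a$. A call to this dataset can be simulated by at most one call to some $F_i$. Condition (5) gives $K\le T$, so $q\ge C_1\log(NK)$. By Lemma 4, if (5) holds and all these datasets satisfy Assumption 2, then

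$$Q>\gamma NK/2.\tag{6}$$

It suffices to treat the three terms of (1) separately.

**The term $n$.** In dimension one, let every loss be $L\theta^2/2$. Add $2n\epsilon\xi\theta$ to one uniformly chosen loss, where $\xi$ is a uniform sign. Two strata give zero variance, and the gap is $2\epsilon^2/L\le\Delta$. The $\epsilon$-stationary sets for the two signs are disjoint.

The exceptional loss is queried with probability at most $Q/n$. If it is not queried, the output is independent of $\xi$. The success probability is thus at most $1/2+Q/n$, which gives $Q\ge n/6$.

**The term $\sqrt m\,T$.** Take $W=1$ and

$$N=\min\big\{n,\ \max\{B-1,\lfloor c_0\sigma^2/\epsilon^2\rfloor\}\big\},$$

so that $cm\le N\le m$.

Suppose first that $N<2q$. Carmon et al. (2020, Theorem 2) show that for $T\ge C$, randomized optimizers need $\Omega(T)$ calls in the worst case over single $L$-smooth functions with gap at most $\Delta$. Taking all $n$ losses equal gives $Q=\Omega(T)=\Omega(\sqrt{m/q}\,T)$.

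Now let $N\ge2q$ and $K=\lfloor c_0T/\sqrt N\rfloor$. If $K=0$, then $\sqrt m\,T=O(n)$, and the bound $Q\ge n/6$ suffices. Otherwise (5) holds, and we check Assumption 2. Put the zero losses in one stratum.

- If $N\le B-1$, give the copies of each $F_i$ their own stratum. The variance is zero.
- Otherwise put all copies in a second stratum. By Lemma 3(b), the variance is at most $(16\epsilon C_0)^2N\le\sigma^2$.

In both cases the partition is valid everywhere and does not depend on the table. Equation (6) gives $Q=\Omega(\sqrt m\,T)$.

**The third term.** Choose the constant in Theorem 1 so that $B\ge C\log(nT)$ implies $B\ge22q$. If $B<22q$, then $S=1$ by hypothesis. The third term is then at most $22qn$, and $Q\ge n/6$ suffices.

Let $B\ge22q$. Take $N=n$ and

$$K=\Big\lfloor c_1\min\Big\{\frac{BS}{q},\ \Big(\frac{ST^2}{n}\Big)^{1/3},\ \frac{T}{\sqrt n}\Big\}\Big\rfloor,\qquad W=\Big\lfloor\frac{64C_0K}{S}\Big\rfloor+5.$$

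If $K=0$, then $Q\ge n/6$ again suffices. Otherwise, for a small enough $c_1$,

$$2qW+1\le128C_0c_1B+10q+1\le B,$$

$$K\sqrt{nW}\le8\sqrt{C_0}\,K^{3/2}\sqrt{n/S}+K\sqrt{5n}\le c_0T.$$

Thus $N\ge2qW$ and (5) holds.

A ball of radius $\rho$ in $\theta$ has radius $r=16C_0K/(S-1)$ in $x$. If $S\le2$, then $K\le W$. If $S>2$, then $\lfloor2r\rfloor+5\le W$. In either case Lemma 3(c) gives Assumption 2 with zero variance. Equation (6) yields

$$Q=\Omega\big(\min\{nBS/q,\ S^{1/3}(nT)^{2/3},\ \sqrt n\,T\}\big).$$

This proves Theorem 1. ∎

**Proof of Proposition 1.** Integrate the Hessians along a segment and apply Jensen's inequality and the last bound of Lemma 3(b). This shows that mean-squared smoothness requires only $K\sqrt N\le c_0T$ in place of (5). Repeat the argument for the third term with $K=\lfloor c_1\min\{BS/q,\ T/\sqrt n\}\rfloor$. ∎

### A.3 Technical Lemmas

**Lemma 3.** *There is $C_0\ge1$ such that every good table has the following properties.*

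*(a) $F(0)-\inf F\le C_0K$.*

*(b) At every point, $\|\nabla^2F_i\|$ and $\|\nabla F_i-\nabla F\|$ are at most $C_0\sqrt{NW}$, and $\frac1N\sum_i\|\nabla^2F_i\|^2\le C_0^2N$.*

*(c) If $K\le W$ or $\lfloor2r\rfloor+5\le W$, then the maps $\nabla F_i$ have at most $2qW+1$ distinct restrictions to any ball of radius $r$.*

*(d) If $y_K<a$, then $\|\nabla F\|>1/8$.*

*Proof.* (a) We have $F(0)\le0$. The first sum in (4) is at least $-A(K+1)$. Since $U_j\le3$, $|y_j|\le2$ and at most four blocks are active, the second sum in $F$ is at least $-48$.

(b) The first two derivatives of $\phi$, and hence of each $y_j$, are bounded by numerical constants. Consider the first sum in (4). Its Hessian in $(x_1,\dots,x_K)$ is block diagonal with bounded blocks. Its second derivatives involving $x_0$ come from at most two indices $j$ and are bounded too.

The terms containing $\beta_j$ contribute only for active $j$. Each has gradient and Hessian of norm $O(1+\|z_{ij}\|)$, and they are the only terms that depend on $i$. Therefore

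$$\|\nabla^2F_i\|+\|\nabla F_i-\nabla F\|\le C\Big(1+\sum_{j\text{ active}}\|z_{ij}\|\Big).$$

Now apply (3).

(c) The blocks that are active somewhere in the ball are consecutive, and there are at most $\min\{K,\lfloor2r\rfloor+5\}\le W$ of them. For each $i$, at most one of the corresponding $z_{ij}$ is nonzero, and it has $2q$ possible values. These data determine $\nabla F_i$ on the ball.

(d) Suppose $\|\nabla F\|\le1/8$. We first claim that for $k\in[K]$,

$$\beta_k(x_0)\,U_k\ge1\quad\Longrightarrow\quad y_k>3a.\tag{7}$$

Differentiation gives $\nabla_{x_k}F=x_k-\kappa\,\phi'(x_k)u_k$, where

$$\kappa=\beta_kU_k+2A\chi'(y_k)\Pi_k+\psi'(y_k)\sum_{j\in[K],\,|j-k|\le1}\beta_j(2+y_j)\ \ge\ 1.$$

Put $\nu=(1+\|x_k\|^2)^{-1/2}$. The Jacobian $\phi'(x_k)$ has eigenvalue $\nu^3$ along $x_k$ and eigenvalue $\nu$ on the orthogonal complement. If $\|x_k\|\le1/4$, then $\|\nabla_{x_k}F\|\ge\nu^3/2-1/4>1/8$. Hence $\|x_k\|>1/4$.

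Now write $\kappa u_k=\phi'(x_k)^{-1}(x_k-\nabla_{x_k}F)$. Its component along $x_k$ is at least $\nu^{-3}/8$, and its orthogonal component has norm at most $\nu^{-1}/8$. The angle between $u_k$ and $x_k$ is therefore at most $45^\circ$. Since $\|\phi(x_k)\|\ge1/\sqrt{17}$, we get $y_k\ge1/(2\sqrt{34})>3a$. This proves (7).

Next,

$$\partial_{x_0}F=A\sum_j\big(1-2\chi(y_j)\big)\pi_j(x_0)-\sum_j\beta_j'(x_0)\,U_j\,(2+y_j).$$

The last sum has absolute value at most $A-1$. Among the indices with $\pi_j(x_0)>0$, the values $\chi(y_j)$ can therefore be neither all zero nor all one. So there are such indices $j$ and $k$, possibly equal, with $y_j>2a$, $y_k<3a$ and $|j-k|\le1$.

We have $k\ne0$ because $y_0=1$. If $k\in[K]$, then $\beta_k(x_0)=1$ and $U_k\ge\psi(y_j)=1$, which contradicts (7). Thus $k=K+1$ and $j=K$, so $y_K>2a$. ∎

**Lemma 4.** *Let $\gamma=a^2/320$. There is $C_1$ such that the following holds whenever $q\ge C_1\log(NK)$. For any optimizer making at most $\gamma NK/2$ calls to the $F_i$, there is a good table on which its output satisfies $y_K<a$ with probability at least $4/5$.*

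*Proof.* Draw the table at random. Treat the output as one more query, and repeat that query indefinitely. We answer the queries by a simulation with $K$ stages. On answers that no valid instance would produce, the optimizer's rule is extended arbitrarily within its budget.

At the start of stage $j$, the simulator knows the injections and signs of all blocks $k<j$. On a query with index $i$, it learns whether $i=\iota_j(l)$ for some $l$. If so, it also learns $l$ and $\xi_{jl}$. It answers using (4) with $\psi(y_k)$ and $\chi(y_k)$ replaced by zero for all $k\ge j$. This makes $U_k=0$ for $k>j$, so the answer uses only known data.

Let $v$ be the sum of the terms of $u_j$ revealed so far. The stage ends once $\|v\|>a/2$, or after $\lfloor\gamma N\rfloor+1$ queries. Call it *short* if it has at most $\gamma N$ queries.

*Few stages are short.* Given the history, the unrevealed values of $\iota_j$ are uniformly placed among the eligible indices not yet queried in this stage. Each of the first $\gamma N$ queries therefore reveals a new term with conditional probability at most

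$$\frac{p}{N-(W-1)p-\gamma N}\le\frac{4p}{N}.$$

A new term has an independent sign and squared norm $1/p$. Thus $v$, stopped at the end of the stage, is a martingale, and $\mathbb E\|v\|^2\le4\gamma$ after $\lfloor\gamma N\rfloor$ queries. By Doob's inequality, a stage is short with probability at most $16\gamma/a^2=1/20$.

By Markov's inequality, with probability at least $9/10$ fewer than half the stages are short. In that case the simulation has more than $\gamma NK/2$ queries, so it includes the output.

*The simulation is faithful.* Consider a query in stage $j$, conditionally on the history before it. The revealed part of $u_j$ contributes at most $a/2$ to $y_j$, and nothing has been revealed about later blocks. For $k\ge j$, the unrevealed part of $y_k$ is a sum of independent signs whose squared coefficients total at most $\|\phi(x_k)\|^2/q\le1/q$. Hoeffding's inequality gives

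$$\mathbb P(y_k\ge a)\le e^{-qa^2/8}.$$

The simulation has at most $NK$ queries. So, except with probability $NK^2e^{-qa^2/8}$, every query in every stage $j$ has $y_k<a$ for all $k\ge j$. On this event, the simulated function equals $F_i$ near each query point. The real and simulated runs then coincide, and every query has $y_K<a$.

*The table is good.* Each $\|u_j\|^2$ is the average of $q$ independent squares of normalized sums of signs. These squares have mean one and bounded subexponential norm. By Bernstein's inequality, the table is good except with probability $2Ke^{-cq}$.

For large $C_1$, the last two failure probabilities total at most $1/10$. With probability at least $4/5$, the table is then good and the output has $y_K<a$. Averaging over tables gives the claim. ∎

## B Proof of Theorem 2

### B.1 Main Proof

**Reduction.** The partition into singletons always satisfies Assumption 2 with $(B,\sigma,\rho)=(n,0,\infty)$. We will prove the bound

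$$O\Big(\Lambda^7\big[nS+\sqrt m\,T+\min\{nBS,\ S^{1/3}(nT)^{2/3}\}\big]\Big)\tag{8}$$

for triples with $m=B+\sigma^2/\epsilon^2$ and $S\le T$. For singletons, (8) is $O(\Lambda^7(n+\sqrt n\,T))$. This proves the theorem whenever $m=n$ or the minimum in (1) equals $\sqrt n\,T$.

In every other case $m=B+\sigma^2/\epsilon^2$ and $S<T/\sqrt n$. Then $nS$ is at most the minimum in (8), so (8) implies the theorem.

Fix $\tau$ as the largest power of two not exceeding $T/S$. Fix also a power of two

$$b\ge2^{11}\Lambda^3\sqrt m.\tag{9}$$

All values $b\ge n$ give the same run, so Scout contains a copy equivalent to Scout$(b,\tau)$. We analyze that copy.

**Correctness.** At level $s$ we have $M=bs$ and $w=b/(16\Lambda^3s)$. Lemma 2 applies, conditionally on the past, with $\alpha=1/(\Lambda s)$. Its conclusions hold at every step with probability at least $1-6\bar T2^{-\Lambda}\ge1-\delta$. We work on this event.

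Unroll the recursion for $g_t$ until an exact gradient is reached. The levels strictly increase, so there are at most $\Lambda$ increments. Each has error at most $(s\epsilon/4)\alpha=\epsilon/(4\Lambda)$. Hence

$$\|g_t-\nabla f(\theta_t)\|\le\epsilon/4,$$

and a proposed point is $\epsilon$-stationary. If the copy takes a step, then $\langle\nabla f(\theta_t),g_t/\|g_t\|\rangle\ge\epsilon/2$, so

$$f(\theta_t)-f(\theta_{t+1})\ge\frac{\epsilon^2}{8L}-\frac{\epsilon^2}{32L}=\frac{3\epsilon^2}{32L}.$$

It therefore proposes a point after at most $32T/3<\bar T$ steps.

**Number of refits.** Fix an epoch and a level $s<n/b$. Both endpoints of every increment lie in the same epoch. The iterates of the epoch lie in a ball of radius

$$\frac{\tau\epsilon}{4L}\le\frac{\Delta}{4\epsilon S}\le\rho.$$

Let $\mathcal P$ be a partition for this ball. Since $\sqrt{V_{\mathcal P}}$ is a seminorm, each array at this level satisfies $V_{\mathcal P}(h)\le64\sigma^2/(s\epsilon)^2$.

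A refit requires risk greater than $w/2$, so there are none if $w\ge8$. If $w<8$, then $s>b/(128\Lambda^3)$, and (9) gives

$$\frac{V_{\mathcal P}(h)}{w}\le\frac{2^{17}\Lambda^6\sigma^2}{b^2\epsilon^2}\le\frac1{32},\qquad\frac{B\Lambda}{Mw}=\frac{16\Lambda^4B}{b^2}\le\frac1{32}.$$

Moreover $M<n$ and $8/w\le s\le n$, and the number $J$ of refits is at most $\bar T$. Thus $\log M$ and $\log(1+8J/w)$ are at most $\Lambda$. Lemma 1 gives

$$J\le\min\{512\Lambda^4s/b,\ 2B\Lambda\}.$$

Summing over the powers of two $s<n/b$, an epoch has $O(\min\{\Lambda^4n/b^2,\ \Lambda^2B\})$ refits. Each costs $2n$ calls.

**Total cost.** There are $\lceil\bar T/\tau\rceil=O(S)$ epochs. The exact gradients, including the final check, cost $O(nS+bT)$. Level $s$ is used at most $\bar T/s$ times, and its trials cost at most $12\Lambda bs$ calls each time. The copy therefore makes

$$O\Big(nS+\Lambda^2bT+nS\min\Big\{\frac{\Lambda^4n}{b^2},\ \Lambda^2B\Big\}\Big)$$

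calls.

The smallest $b$ allowed by (9) gives $O(\Lambda^5(\sqrt m\,T+nBS))$. The smallest $b$ that also satisfies $b\ge(n^2S/T)^{1/3}$ gives

$$O\big(\Lambda^5(nS+\sqrt m\,T+S^{1/3}(nT)^{2/3})\big).$$

Choose the better of these two values. Scout interleaves at most $\Lambda^2$ copies and returns only verified points. This proves (8) and the theorem. ∎

### B.2 Technical Lemmas

**Proof of Lemma 1.**

*The bound from Rule 1.* Fix $i$ and a tuple $R\in[n]^M$. Put

$$\ell_{kl}=\tfrac14\|h_i^k-h_{R_l}^k\|^2\in[0,1],\qquad Z_k=\sum_l\exp\Big(-\sum_{k'<k}\ell_{k'l}\Big).$$

Let $\bar\ell_k$ be the mean of $\ell_{kl}$ under the probabilities of Rule 1 before refit $k$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $Z_{k+1}\le Z_ke^{-\bar\ell_k/2}$. Together with $Z_1=M$, this gives

$$\sum_k\bar\ell_k\le2\log M+2\min_l\sum_k\ell_{kl}.\tag{10}$$

Now hold the arrays fixed and average over uniform $i$ and $R$. The average of $4\bar\ell_k$ is the risk of Rule 1 on $h^k$. The tuple $R$ is only an integration variable here, so the same one can serve for every $k$.

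If $R$ meets the stratum of $i$, bound the minimum in (10) by the first entry of $R$ in that stratum. This entry is uniform on the stratum. For uniform $i$, and $j$ uniform in the stratum of $i$,

$$\mathbb E\|h_i^k-h_j^k\|^2=2V_{\mathcal P}(h^k).$$

If $R$ misses the stratum, bound the minimum by $J$. This happens with probability

$$\sum_{\mathcal D\in\mathcal P}\frac{|\mathcal D|}{n}\Big(1-\frac{|\mathcal D|}{n}\Big)^M\le\frac{B}{eM}.$$

Since each risk exceeds $w/2$, we obtain

$$\frac{Jw}{2}\le8\log M+4\sum_kV_{\mathcal P}(h^k)+\frac{3JB}{M}\le8\Lambda+\frac{Jw}{4}.$$

Hence $J\le32\Lambda/w$.

*The bound from Rule 2.* Projection onto the unit ball cannot increase the error. Before projection, the prediction has mean $\Gamma H$. Its variance, averaged over the rows, is at most $\|\Gamma\|_F^2/M$, because $\|h_j\|\le1$.

Since $G\succeq I$ and $(1-1/x)^2\le\log x$ for $x\ge1$, the risk of Rule 2 is at most

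$$\frac1n\|G^{-1}H\|_F^2+\frac{\|\Gamma\|_F^2}{M}\le\frac1n\operatorname{tr}(H^\top G^{-1}H)+\frac{\log\det G}{M}.\tag{11}$$

Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on each stratum. Its rank is at most $B$, and $V_{\mathcal P}(h)=\|(I-P)H\|_F^2/n$. After $k$ refits, the matrix $X=G-I\succeq0$ satisfies

$$\operatorname{tr}X\le8k/w,\qquad\operatorname{tr}((I-P)X)\le k/4.$$

The determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks. Applying this to the range and kernel of $P$ gives

$$\log\det G\le B\log(1+8k/w)+k/4\le B\Lambda+k/4.\tag{12}$$

Suppose that $J\ge2B\Lambda$. Before each of the first $2B\Lambda$ refits, (12) gives $(\log\det G)/M\le w/4$. The risk exceeds $w/2$, so (11) forces $\frac1n\operatorname{tr}(H^\top G^{-1}H)>w/4$. The refit then increases $\log\det G$ by

$$\log\det\Big(I+\frac8{wn}H^\top G^{-1}H\Big)\ge\log\Big(1+\frac8{wn}\operatorname{tr}(H^\top G^{-1}H)\Big)>\log3>1.$$

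After $2B\Lambda$ refits we would have $\log\det G>2B\Lambda$, which contradicts (12). ∎

**Proof of Lemma 2.** We use the following Bernstein inequality, a consequence of Pinelis (1994, Theorem 3.4). If $X_1,\dots,X_M$ are independent centered vectors in a Hilbert space with $\|X_l\|\le4$ and $\mathbb E\|X_l\|^2\le v$, then

$$\mathbb P\Big(\Big\|\frac1M\sum_lX_l\Big\|>\alpha\Big)\le2\exp\Big(-\frac{M\alpha^2}{2v+8\alpha/3}\Big).\tag{13}$$

Condition on the prediction in one trial, and let $\ell=\frac1n\sum_i\|h_i-\hat h_i\|^2$.

If $\ell>2w$, apply the multiplicative Chernoff bound to the test variables, which lie in $[0,4]$. The trial passes with probability at most $e^{-Mw/16}$. This is at most $e^{-\Lambda}$, because $Mw=(M\alpha)^2/(16\Lambda)\ge16\Lambda$.

If $\ell\le2w$, apply (13) to the centered residuals with $v=2w$. The hypotheses give

$$4w+\frac{8\alpha}{3}\le\frac{M\alpha^2}{4\Lambda}+\frac{M\alpha^2}{6\Lambda}\le\frac{M\alpha^2}{\Lambda},$$

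so the error exceeds $\alpha$ with probability at most $2e^{-\Lambda}$.

Over all $2\Lambda$ trials, an inaccurate value is therefore returned with probability at most $4\Lambda e^{-\Lambda}\le5\cdot2^{-\Lambda}$.

Finally, the expectation of the test statistic is the risk. If a rule has risk at most $w/2$, Markov's inequality shows that each of its independent trials passes with probability at least $1/2$. A refit then has probability at most $2^{-\Lambda}$. Adding the two failure probabilities proves the lemma. ∎
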